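\documentclass{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pol}{\ensuremath{\mathrm{P}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\begin{document}

\title{Perfectness in Altruistic Coalition Formation Games:\\
Uniqueness, Hardness, and a Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
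\maketitle

\begin{abstract}
Kerkmann, Cramer, and Rothe~\cite{KCR} defined altruistic coalition formation games and showed that perfect coalition structures, which are optimal for every player at once, are easy to recognize when players are selfish first. For their four more altruistic models (equal and altruistic treatment, each sum-based or min-based), the complexity of perfectness remained open. We prove that in each of these models a game has at most one perfect coalition structure, and that verification and existence are both \conp-complete, even for networks of friends of diameter two. For the two sum-based models with $n$ players, we also locate the onset of hardness: Both problems are in \pol\ if all components of the network have $O(\sqrt n)$ players, and \conp-complete if components of $n^{1/2+\varepsilon}$ players are allowed, for any fixed $\varepsilon>0$.
\end{abstract}

\section{Introduction}

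In a friend-oriented hedonic game, due to Dimitrov \emph{et al.}~\cite{DBHS}, each player wants her coalition to contain as many of her friends as possible and, subject to that, as few of her enemies as possible. In an \emph{altruistic coalition formation game} (ACFG), due to Kerkmann, Cramer, and Rothe~\cite{KCR}, she also cares about how well each of her friends fares, in whichever coalition that friend may be. She aggregates valuations by their sum or their minimum, and she ranks her own valuation above her friends' (selfish first, SF), alongside them (equal treatment, EQ), or below them (altruistic treatment, AL).

A coalition structure is \emph{perfect} if it is a best possible outcome for every player. Under SF preferences, such an outcome exists only if the network of friends is a disjoint union of cliques~\cite{KCR}. More altruistic players agree more easily, since they may welcome an enemy for the sake of a common friend. For sum-based EQ preferences, Kerkmann \emph{et al.}~\cite{KCR} showed that the coalitions of a perfect structure are the connected components of the network and have diameter at most two. They also gave a nine-player game in which this condition is not sufficient. Under min-based preferences, it is not even necessary.

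\begin{example}\label{ex:path}
Let the network of friends be the path $1-2-3-4$, so a friend in one's coalition is worth $4$ and an enemy is worth $-1$. In $\Gamma=\{\{1,2\},\{3,4\}\}$, all players have value~$4$. Under min-based EQ preferences, each player's utility is at most the value of player $1$ or of player $4$, and these values never exceed~$4$. Hence, $\Gamma$ is perfect, although it separates the friends $2$ and~$3$.
\end{example}

We ask how far these results can be improved. When does diameter two suffice? Can it be replaced by an efficiently checkable characterization? And what takes the place of the connected components in the min-based models?

\subsection{Related Work}

Altruism was brought into hedonic games by Nguyen \emph{et al.}~\cite{NRRRS} (see also~\cite{JAIR}), whose players consider only the friends in their own coalition. ACFGs were introduced in~\cite{KR,KCR}. The work closest to ours is Section~4.6 of~\cite{KCR}. Besides the results just mentioned, it shows that perfectness verification is in \conp\ for all ACFGs and that perfectness existence is in \conp\ for sum-based EQ ACFGs. It gives no lower bound for perfectness and no bound on the existence problem in the sum-based AL, min-based EQ, and min-based AL models. Its authors ask for these gaps to be closed and for a full characterization.

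Later work has concentrated on the core. Verifying core stability under EQ and AL preferences was shown to be \conp-complete by Hoffjan \emph{et al.}~\cite{HKR} for ACFGs and by Rothe and Schlotter~\cite{RS} for altruistic hedonic games. Hardness for the core does not imply hardness for perfectness, as the SF models show~\cite{KCR}, and we know of no later progress on perfectness in ACFGs.

The optimization problem of a single player resembles the sparsest cut problem~\cite{MS} in the sum-based models and the satisfactory partition problem~\cite{BTV} in the min-based models. The additional difficulty in our reductions is that, on no-instances of the source problem, \emph{all} players, including every auxiliary one, must be at their global optimum. We borrow three known ideas: encoding cliques as closed sets of an incidence order, as in the hardness of partially ordered knapsack~\cite{JN}; expressing closedness through cuts, due to Picard~\cite{Pic}; and forcing a clique by a lower bound on degrees and an upper bound on size, as in~\cite{RS}.

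\subsection{Our Contribution}

We determine the complexity of all eight remaining perfectness problems; see Table~\ref{tab:results}. First, we show that every ACFG has a single candidate for a perfect coalition structure, computable in polynomial time. The new part is the min-based case. This puts existence into \conp. Second, we prove matching lower bounds in all four EQ and AL models. Thus none of them has a polynomial-time checkable characterization of perfectness unless $\pol=\np$.

Third, in the sum-based EQ and AL models we find a threshold at components of about $\sqrt n$ players. For $n\ge k\ge7$, the diameter-two condition characterizes perfectness among the $n$-player games with components of size at most $k$ if and only if
\[
2(n+1)\ge\lfloor k^2/4\rfloor+1\quad\text{(EQ)},\qquad\qquad
n+1\ge\lfloor (k-1)^2/4\rfloor+2\quad\text{(AL)}.
\]
Perfectness stays tractable for $k=O(\sqrt n)$ and is hard for $k=n^{1/2+\varepsilon}$.

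\begin{table}[t]
\caption{Perfectness in $n$-player ACFGs whose components have at most $k$ players. Each entry holds for both verification and existence, and $\varepsilon>0$ is any constant.}\label{tab:results}
\centering
\begin{tabular}{llll}
\toprule
Preferences & Network of friends & Complexity & Reference\\
\midrule
sum- and min-based SF & arbitrary & in \pol & \cite{KCR}\\
\midrule
sum-based EQ and AL & $k=O(\sqrt n)$ & in \pol & Theorem~\ref{thm:algorithm}\\
 & $k\le n^{1/2+\varepsilon}$ & \conp-complete & Theorem~\ref{thm:sum-hard}\\
 & connected, diameter two & \conp-complete & Theorem~\ref{thm:sum-hard}\\
\midrule
min-based EQ and AL & $k\le n^{\varepsilon}$ & \conp-complete & Theorem~\ref{thm:min-hard}\\
 & connected, diameter two & \conp-complete & Theorem~\ref{thm:min-hard}\\
\bottomrule
\end{tabular}
\end{table}

\section{The Model}

We use the definitions of~\cite{KCR}. A \emph{network of friends} is a simple undirected graph $G$ on a set $N$ of $n$ players. The neighbors of $i$ form her set $F_i$ of \emph{friends}, and all other players are her \emph{enemies}. A \emph{coalition structure} $\Gamma$ is a partition of $N$, and $\Gamma(i)$ is the coalition containing~$i$. Throughout, we write
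\[
q=n+1\qquad\text{and}\qquad d_i(\Gamma)=|F_i\cap\Gamma(i)|.
\]
Player $i$ counts $n$ for each friend and $-1$ for each enemy in her coalition, so her \emph{value} is
\begin{equation}\label{eq:value}
v_i(\Gamma)=q\cdot d_i(\Gamma)-|\Gamma(i)|+1 .
\end{equation}
In particular, one more friend outweighs any change in the size of the coalition.

Let $S_i=F_i\cup\{i\}$ under EQ and $S_i=F_i$ under SF and AL. Let $\agg_i(\Gamma)$ be the sum (in the \emph{sum-based} models) or the minimum (in the \emph{min-based} models) of the values $v_f(\Gamma)$ with $f\in S_i$, and let it be zero if $S_i=\emptyset$. For a number $M\ge n^3$, the \emph{utility} of $i$ is
\[
M\cdot v_i(\Gamma)+\agg_i(\Gamma)\ \ \text{(SF)},\qquad
\agg_i(\Gamma)\ \ \text{(EQ)},\qquad
v_i(\Gamma)+M\cdot\agg_i(\Gamma)\ \ \text{(AL)}.
\]
Two values of a player differ by less than $n^2$, so under AL she compares $\agg_i$ first and uses $v_i$ to break ties. Player $i$ \emph{prefers} $\Delta$ to $\Gamma$ if $\Delta$ gives her strictly higher utility. We call $\Gamma$ \emph{optimal for $i$} if she prefers no coalition structure to $\Gamma$, and \emph{perfect} if it is optimal for all players. For an \emph{isolated} player, that is, one without friends, $\Gamma$ is optimal exactly if she is alone.

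\emph{Perfectness verification} asks whether a given coalition structure is perfect for a given network, and \emph{perfectness existence} asks whether the network has a perfect coalition structure. Our reductions start from the \np-complete problem \textsc{Clique}~\cite{Karp}: Given a graph and an integer $\kappa\ge2$, does the graph contain $\kappa$ pairwise adjacent vertices? We write $\Gamma_G$ for the partition of $N$ into the connected components of $G$, and $e(X,Y)$ for the number of edges between disjoint sets $X$ and~$Y$.

\section{Uniqueness of Perfect Coalition Structures}

For sum-based EQ preferences, the next statement is due to Kerkmann \emph{et al.}~\cite{KCR}. Their argument also works under AL, and we include it for completeness.

\begin{proposition}\label{prop:sum-unique}
If $\Gamma$ is perfect in a sum-based EQ or AL ACFG, then $\Gamma=\Gamma_G$ and every component of $G$ has diameter at most two.
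\end{proposition}

\begin{proof}
Suppose that $\Gamma$ separates two friends $i$ and~$j$. If each friend of $i$ in $\Gamma(i)$ has a friend in $\Gamma(j)$, merge these two coalitions. All members of $S_i$ in the merged coalition, among them $j$, gain a friend, and the others are unaffected. So $\agg_i$ increases. Otherwise, some $p\in F_i\cap\Gamma(i)$ has no friend in $\Gamma(j)$. Moving $j$ to $\Gamma(i)$ raises $v_i$ by $n$ and costs each of the fewer than $n$ other members of $S_p$ at most one, so $\agg_p$ increases. Hence, $\Gamma$ separates no friends.

If some $j\in\Gamma(i)$ had distance more than two (possibly infinite) from $i$, then making $j$ a singleton would raise the value of every player in $F_i\cup\{i\}$, and $i$ would prefer this.
\end{proof}

In the min-based models, only some friendships have to be respected.

\begin{definition}\label{def:critical}
For a nonisolated player $i$, let $\delta_i=\min_{f\in S_i}|F_f|$ and $L_i=\{f\in S_i \mid |F_f|=\delta_i\}$. A player is \emph{critical} if she belongs to some~$L_i$. Let $G^*$ be the graph on $N$ consisting of those edges of $G$ that have a critical endpoint.
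\end{definition}

In Example~\ref{ex:path}, players $1$ and $4$ are critical, and $G^*$ has the components $\{1,2\}$ and $\{3,4\}$.

\begin{theorem}\label{thm:min-unique}
If $\Gamma$ is perfect in a min-based EQ or AL ACFG, then $\Gamma$ consists of the connected components of~$G^*$.
\end{theorem}

\begin{proof}
Isolated players are alone in $\Gamma$. If $i$ is not isolated, then $\agg_i(\Gamma)\ge\agg_i(\{N\})=q\delta_i-n+1>q(\delta_i-1)$. By~\eqref{eq:value},
\begin{equation}\label{eq:enough}
d_f(\Gamma)\ge\delta_i\qquad\text{for all } f\in S_i .
\end{equation}
Thus every critical player is together with all her friends. It follows that $L_i\subseteq\Gamma(i)$ and that each coalition of $\Gamma$ is a union of components of $G^*$. It remains to show that every coalition $C\in\Gamma$ of nonisolated players is connected in~$G^*$.

Let $\delta=\min_{i\in C}|F_i|$. Since $L_i\subseteq C$, we have $\delta_i\ge\delta$ for all $i\in C$. Define
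\[
Z=\{z\in C\mid |F_z|=\delta\}\qquad\text{and}\qquad P=\{p\in C\mid\delta_p=\delta\}.
\]
Then $L_p\subseteq Z$ for all $p\in P$. By~\eqref{eq:enough}, each $z\in Z$ has a friend $p\in C$. As $\delta\le\delta_p\le|F_z|=\delta$, we get $z\in L_p$. So every $z\in Z$ is critical, which gives $F_z\subseteq C$ and then $F_z\subseteq P$.

\step{Claim.}\emph{Let $p\in P$, and assume that $p\in Z$ or that preferences are AL. Then every enemy $y\in C$ of $p$ has a common friend with $p$ and belongs to~$P$.}

\smallskip
It suffices to find a common friend $f$ of $p$ and $y$ with $d_f(\Gamma)=\delta$, because then $\delta_y\le\delta$ by~\eqref{eq:enough}. Suppose there is none, and let $\Delta$ arise from $\Gamma$ by making $y$ a singleton. By~\eqref{eq:enough}, every $f\in S_p\cap C$ still has at least $\delta$ friends in her coalition. Since $\emptyset\ne L_p\subseteq Z$, such an $f$ satisfies
\[
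v_f(\Delta)\ge q\delta-|C|+2>q\delta-|C|+1\ge\agg_p(\Gamma).
\]
Values outside $C$ do not change, so $\agg_p(\Delta)\ge\agg_p(\Gamma)$. If $p\in Z$, then $S_p\subseteq C$ and this inequality is strict. Under AL, a tie is broken in favor of $\Delta$ because $v_p(\Delta)=v_p(\Gamma)+1$. Either way $p$ prefers $\Delta$, a contradiction. This proves the claim.

\step{Case 1:}\emph{There is some $z\in Z\cap P$.} The claim for $p=z$ and $F_z\subseteq P$ give $P=C$. Take any $y\in C$ and any $z'\in L_y\subseteq Z$. Then $y$ is $z'$ or a friend of $z'$. By the claim again, $z'$ has distance at most two from~$z$. Each edge on the resulting walk from $y$ to $z$ is incident to $z$ or $z'$ and thus belongs to~$G^*$.

\step{Case 2:}\emph{$Z\cap P=\emptyset$.} Under EQ we have $Z\subseteq P$, so preferences are AL. By the claim, every player in $C\setminus P$ is a friend of every player in $P$. Take $z\in Z\subseteq C\setminus P$ and $p\in L_z\subseteq F_z\subseteq P$. Both are critical, $z$ is a friend of everyone in $P$, and $p$ is a friend of everyone in $C\setminus P$. So $C$ is connected in~$G^*$.
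\end{proof}

\begin{corollary}\label{cor:conp}
Every ACFG has at most one perfect coalition structure, and perfectness existence is in \conp\ for all six models.
\end{corollary}

\begin{proof}
Under SF preferences, only $\Gamma_G$ can be perfect~\cite{KCR}. In the other models, Proposition~\ref{prop:sum-unique} and Theorem~\ref{thm:min-unique} provide the only candidate in polynomial time. As observed in~\cite{KCR}, a player together with a coalition structure she prefers certifies that a given structure is not perfect.
\end{proof}

\section{Perfectness in Sum-Based ACFGs}

In this section, preferences are sum-based EQ or AL. To treat both at once, let $\lambda=2$ under EQ and $\lambda=1$ under AL.

\subsection{A Characterization by Cuts}

Let $K$ be a component of $G$ of diameter at most two, and let $i\in K$. For $X\subseteq K\setminus\{i\}$, we always write
\[
Y=K\setminus X,\qquad a=|X\cap S_i|,\qquad b=|Y\cap S_i|,\qquad
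w=e(X\cap S_i,Y)+e(Y\cap S_i,X).
\]
So $w$ counts each edge between $X$ and $Y$ once for each of its endpoints in $S_i$. By~\eqref{eq:value}, splitting the coalition $K$ into $X$ and $Y$ lowers $\agg_i$ by the \emph{loss}
\begin{equation}\label{eq:loss}
\ell_i(X)=qw-a|Y|-b|X| .
\end{equation}

\begin{observation}\label{obs:cuts}
Let $X\subseteq K\setminus\{i\}$.
\begin{enumerate}
\item The edges incident to $i$ contribute $\lambda a$ to $w$.
\item If $X\neq\emptyset$, and $a=0$ or $a\ge b$, then $\ell_i(X)>0$.
\item Once $A=X\cap S_i$ is fixed, $\ell_i(X)$ is a constant plus one term for each enemy $j\in K$ of $i$. This term is $q|F_j\cap (S_i\setminus A)|-b$ if $j\in X$, and $q|F_j\cap A|-a$ if $j\in Y$.
\end{enumerate}
\end{observation}

\begin{proof}
The first and third statements follow from the definitions. If $a=0$, each member of $X$ has a friend in $F_i\subseteq Y\cap S_i$, as the diameter is at most two. Hence, $\ell_i(X)\ge(q-b)|X|>0$. If $a\ge\max\{b,1\}$, then $\ell_i(X)\ge a(q-|Y|)-b|X|>(a-b)|X|\ge0$.
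\end{proof}

\begin{lemma}\label{lem:cuts}
Let $i$ belong to a component $K$ of diameter at most two. Then $\Gamma_G$ is optimal for $i$ if and only if $\ell_i(X)\ge0$ for all $X\subseteq K\setminus\{i\}$.
\end{lemma}

\begin{proof}
\emph{Only if:} A split with negative loss raises $\agg_i$.

\emph{If:} Suppose that $i$ prefers $\Delta$ to $\Gamma_G$. Separating the players of $K$ from all others lowers no value in $K$, so we may assume that $\Delta$ partitions $K$ into coalitions $C_1,\dots,C_r$. Two players in different coalitions are separated by exactly two of the splits $(C_j,K\setminus C_j)$, and two players in the same coalition by none. Values are additive over pairs of players, so $\agg_i(\Gamma_G)-\agg_i(\Delta)$ is half the sum of the losses of these splits.

These losses are nonnegative. Since $i$ prefers $\Delta$, they must all be zero, preferences must be AL, and $v_i(\Delta)>v_i(\Gamma_G)$. The last inequality means that $X=K\setminus\Delta(i)$ is nonempty and contains no friend of $i$. But then $\ell_i(X)>0$ by Observation~\ref{obs:cuts}(2), a contradiction.
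\end{proof}

\subsection{Small Components}

We now determine when the converse of Proposition~\ref{prop:sum-unique} holds. Define
\[
\tau(k)=\bigl\lfloor (k+\lambda-2)^2/4\bigr\rfloor+3-\lambda .
\]

\begin{theorem}\label{thm:threshold}
Let $n\ge k\ge7$. Under sum-based EQ or AL preferences, the following are equivalent:
\begin{enumerate}
\item $\Gamma_G$ is perfect for every $n$-player network $G$ whose components all have at most $k$ players and diameter at most two.
\item $\lambda(n+1)\ge\tau(k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\lambda q\ge\tau(k)$. Consider a player $i$ in a component $K$ and a nonempty set $X\subseteq K\setminus\{i\}$, and let $x=|X|$ and $y=|Y|$. By Lemma~\ref{lem:cuts}, we have to show $\ell_i(X)\ge0$. By Observation~\ref{obs:cuts}(2), we may assume $1\le a<b$. In particular, $Y$ contains a friend $f$ of~$i$.

\step{Case 1:}\emph{$i$ has no enemy in $K$.} Then $a=x$ and $b=y+\lambda-2$, so $\ell_i(X)\ge a(\lambda q-2y-\lambda+2)$. Under EQ, this equals $2a(q-y)>0$. Under AL, it is at least $a(q-2k+3)$, which is nonnegative because $\tau(k)-(2k-3)=\lfloor (k-3)(k-7)/4\rfloor\ge0$.

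\step{Case 2:}\emph{$i$ has an enemy in $K$.} We first show
\begin{equation}\label{eq:case2}
\ell_i(X)\ge\lambda qa-ay-(y+\lambda-3)x .
\end{equation}
If $Y$ contains an enemy of $i$, then $b\le y+\lambda-3$ and \eqref{eq:case2} follows. Otherwise, $b=y+\lambda-2$ and $X$ contains an enemy $j$ of~$i$. A path of length at most two from $f$ to $j$ avoids $i$, so it has an edge between $Y\setminus\{i\}\subseteq S_i$ and~$X$. Thus $w\ge\lambda a+1$, and \eqref{eq:case2} follows from $q>x$.

Since $a\ge1$ and $y+\lambda-3\ge b-1>0$, inequality~\eqref{eq:case2} gives
\[
\ell_i(X)\ge a\bigl(\lambda q-(y+\lambda-3)(x+1)-(3-\lambda)\bigr)\ge a\bigl(\lambda q-\tau(k)\bigr)\ge0 .
\]
Here we used that the factors $y+\lambda-3$ and $x+1$ sum to at most $k+\lambda-2$.

\smallskip
Conversely, assume $\lambda q<\tau(k)$. Let $x=\lfloor(k+\lambda-2)/2\rfloor-1\ge2$ and $y=k-x\ge3$. Take the component in Figure~\ref{fig:cycle} with $|T|=x-1$ and $|B|=y-2$, and add $n-k$ isolated players. The component arises from a five-cycle by duplicating vertices, so it has diameter two. For $X=\{f\}\cup T$, we have $a=1$, $b=y+\lambda-3$, and $w=\lambda$. Hence, $\ell_i(X)=\lambda q-\tau(k)<0$.
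\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[grp/.style={draw,rounded corners=3pt,minimum width=1.2cm,minimum height=0.55cm}]
\node (i) at (0,0) {$i$};
\node (f) at (1.4,-0.6) {$f$};
\node[grp] (T) at (3.2,-0.6) {$T$};
\node (g) at (4.8,0) {$g$};
\node[grp] (B) at (2.4,0.7) {$B$};
\draw (i)--(f) (f)--(T) (T)--(g) (g)--(B) (B)--(i);
\end{tikzpicture}
\caption{Network of friends for Theorem~\ref{thm:threshold}. The sets $B$ and $T$ are independent, and a line to a set stands for edges to all its members.}\label{fig:cycle}
\end{figure}

Under EQ with $n=k=9$, Figure~\ref{fig:cycle} is precisely the counterexample of Kerkmann \emph{et al.}~\cite{KCR}, which our family generalizes. Their example has the fewest players possible: Under EQ, the first half of the proof does not use $k\ge7$, and $2(n+1)\ge\lfloor n^2/4\rfloor+1$ for all $n\le8$.

Somewhat beyond this threshold, perfectness can still be decided efficiently.

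\begin{theorem}\label{thm:algorithm}
For sum-based EQ and AL ACFGs whose components have at most $k$ players, perfectness verification and existence can be decided in time $n^{O(1+k^2/n)}$. In particular, both are in \pol\ for $k=O(\sqrt n)$.
\end{theorem}

\begin{proof}
After checking the conditions of Proposition~\ref{prop:sum-unique}, we apply Lemma~\ref{lem:cuts}. If $\ell_i(X)<0$, then $qa\le qw<a|Y|+b|X|\le2|X||Y|\le k^2/2$. So it suffices to try, for each $i$, all sets $A\subseteq F_i$ with $|A|<k^2/(2q)$. By Observation~\ref{obs:cuts}(3), the minimum of $\ell_i(X)$ subject to $X\cap S_i=A$ is attained by putting each enemy of $i$ in her component on the side with the smaller term.
\end{proof}

\subsection{Large Components}

Next we show that the exponent $1/2$ cannot be raised unless $\pol=\np$. The idea is that the loss~\eqref{eq:loss} is a cut function plus a much smaller quadratic term. We arrange for the leading terms to cancel on the closed sets of a digraph, so that the quadratic term decides the sign.

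\begin{theorem}\label{thm:sum-hard}
For sum-based EQ and AL ACFGs, perfectness verification and existence are \conp-complete. This holds under either of the following restrictions:
\begin{enumerate}
\item[(a)] the network of friends is connected and has diameter two;
\item[(b)] every component has at most $n^{1/2+\varepsilon}$ players, for any fixed $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership in \conp\ was shown in the proof of Corollary~\ref{cor:conp}. Given an instance $(H,\kappa)$ of \textsc{Clique}, we construct a network $G$ such that $\Gamma_G$ is not perfect if and only if $H$ has a clique of size $\kappa$. By Proposition~\ref{prop:sum-unique}, this proves hardness of both problems.

\step{Closed sets.}
Define a digraph on $W=\{r\}\cup V(H)\cup E(H)$, where $r$ is a new node. It has an arc from each edge of $H$ to both its endpoints, and from each vertex of $H$ to $r$. For $U\subseteq W$, let $\out(U)$ be the number of arcs leaving $U$, and call $U$ \emph{closed} if $\out(U)=0$. Let
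\[
h=|W|,\qquad \sigma=1+\kappa+\tbinom{\kappa}{2},\qquad \gamma=2\kappa+2 .
\]
We may assume $h\ge\sigma$, as otherwise there is no clique of size $\kappa$. Thus $h\ge\kappa+2\ge4$. Give the nodes the weights
\[
c_u=\begin{cases}
-2\gamma\sigma & \text{if } u\in E(H),\\
-2\gamma\sigma+2 & \text{if } u\in V(H),\\
-2\gamma\sigma+\gamma\sigma^2-2\kappa-1 & \text{if } u=r,
\end{cases}
\]
and let $c(U)=\sum_{u\in U}c_u$ and $\varphi(U)=\gamma|U|^2+c(U)$. We have $|c_r|\le2h^3$ and $|c_u|\le4h^2$ for $u\ne r$, so $|c(U)|\le6h^3$ for all~$U$.

A nonempty closed set $U$ contains $r$. If it contains $\nu$ vertices of $H$, then $|U|\le1+\nu+\binom\nu2$ and
\[
\varphi(U)=\gamma(|U|-\sigma)^2+2(\nu-\kappa)-1 .
\]
If $|U|\ne\sigma$, this is at least $1$. If $|U|=\sigma$, then $\nu\ge\kappa$, with equality exactly if $U$ consists of $r$ and the vertices and edges of a clique of size $\kappa$. So $\varphi(U)=-1$ if $U$ comes from such a clique, and $\varphi(U)\ge1$ for all other nonempty closed sets.

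\step{The network of friends.}
For~(a), put $\varepsilon=1$. Let
\[
s=(3h)^{\max\{4,\lceil2/\varepsilon\rceil\}}\ge81h^4,\qquad m=(\kappa+1)s,\qquad \Lambda=2h+\lambda+3\le4h .
\]
The network has one nontrivial component $K$. It consists of a special player $\pi$, the set $W$, a set $B$ of $s-h-\lambda+1$ players, a set $T_u$ of $m-c_u-1$ players for each $u\in W$, three \emph{hubs}, and a possibly empty set $D$ of \emph{dummies}. The friendships are as follows:
\begin{itemize}
\item $F_\pi=W\cup B$, so $|S_\pi|=s$.
\item Two players in $W$ are friends if they are joined by an arc.
\item $B$ is a clique, and each dummy is a friend of everyone in~$B$.
\item Each $u\in W$ is a friend of everyone in $T_u$ and of exactly $h+\deg^+(u)-\deg^-(u)$ arbitrarily chosen players in $B$. Here $\deg^+$ and $\deg^-$ are the outdegree and indegree in the digraph, so this number lies between $1$ and $2h-1$.
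\item Each hub is a friend of all other players in $K$ except~$\pi$.
\end{itemize}
Every other player of $K$ has a common friend with $\pi$. Together with the hubs, this shows that $K$ has diameter two. Without dummies, $K$ has $k_0=4+|B|+hm-c(W)\le(h+1)m$ players. We fix $k=|K|$ and $n=q-1$ as follows:
\begin{itemize}
\item For (a), let $q=\lceil(sm-1)/(\Lambda-1)\rceil$ and add $n-k_0$ dummies, so $k=n$.
\item For (b), let $q=\lceil(sm+k_0)/\Lambda\rceil$ and add $n-k_0$ isolated players and no dummies, so $k=k_0$.
\end{itemize}
In both cases, the number $\eta=q\Lambda-k-sm$ satisfies $0\le\eta<\Lambda$. Hence,
\begin{equation}\label{eq:q}
q\ge\frac{sm}{4h}\ge20h^3m .
\end{equation}
In particular, $n\ge k_0$, so the construction is well defined. It takes polynomial time for fixed $\varepsilon$. In case~(b), inequality~\eqref{eq:q} gives $k^2\le(h+1)^2m^2\le4h(h+1)^2(\kappa+1)q\le9h^4n$. As $n^\varepsilon\ge s^\varepsilon\ge9h^2$, we obtain $k\le n^{1/2+\varepsilon}$.

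\step{$\Gamma_G$ is optimal for all players other than $\pi$.}
This is clear for isolated players. Let $i\in K\setminus\{\pi\}$, $X\subseteq K\setminus\{i\}$, and $R=Y\cap S_i$. Each member of $X\cap S_i$ is a friend of $i\in Y$, so
\[
\ell_i(X)\ge a(q-|Y|)+q\cdot e(R,X)-|R||X| .
\]
Since $|Y|$, $|R|$, and $|X|$ are less than $q$, it is enough to show $e(R,X)\ge\min\{|R|,|X|\}$. Choose two hubs in $F_i$ and a common friend $f$ of $i$ and~$\pi$. Each of these three players lies in $R$ or in~$X$.
\begin{itemize}
\item If both hubs lie in $R$, then $e(R,X)\ge2|X\setminus\{\pi\}|$, which is at least $|X|$ unless $X=\{\pi\}$. In that case $f\in R$, and $e(R,X)\ge1=|X|$.
\item If both hubs lie in $X$, the same argument applies with $R$ and $X$ exchanged.
\item If one hub lies in each set, choose one of the two sets that does not contain $\pi$. All its members are friends of the hub in the other set.
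\end{itemize}
By Lemma~\ref{lem:cuts}, $\Gamma_G$ is optimal for~$i$.

\step{The relevant splits for $\pi$.}
For $U\subseteq W$, let $X_U=U\cup\bigcup_{u\in U}T_u$. We show that if $\ell_\pi(X)<0$ for some $X$, then $\ell_\pi(X_U)<0$ for some nonempty~$U$.

If $B$ meets both $X$ and $Y$, then $w\ge2(|B|-1)\ge s$, so $\ell_\pi(X)\ge qs-sk>0$. If $B\subseteq X$, then $a\ge|B|\ge h+1\ge b$, so $\ell_\pi(X)>0$ by Observation~\ref{obs:cuts}(2). Hence, $B\subseteq Y$, and $U=X\cap S_\pi$ is a subset of $W$. Now compare the terms in Observation~\ref{obs:cuts}(3). A hub or dummy contributes at least $q|B|-s>qh$ in $X$ and at most $qh$ in~$Y$. A member of $T_u$ contributes at most zero on the side of $u$ and at least $q-s>0$ on the other side. Thus $\ell_\pi(X_U)\le\ell_\pi(X)<0$, and $U\neq\emptyset$ because $\ell_\pi(\emptyset)=0$.

\step{The loss of $X_U$.}
Let $U\ne\emptyset$, so $a=|U|$ and $|X_U|=ma-c(U)$. The sum of $\deg^+(u)-\deg^-(u)$ over $u\in U$ is the number of arcs leaving $U$ minus the number of arcs entering $U$. Therefore,
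\[
e(U,W\setminus U)+e(U,B)=ha+2\out(U).
\]
These edges count twice in $w$. The edges from $U$ to $\pi$ and to the hubs contribute $(\lambda+3)a$, and no other edge contributes. So $w=\Lambda a+4\out(U)$. Using $b=s-a$ and $2m=\gamma s$, we obtain
\begin{align*}
\ell_\pi(X_U)&=qw-ak-s|X_U|+2a|X_U|\\
&=4q\cdot\out(U)+s\cdot\varphi(U)+a\bigl(\eta-2c(U)\bigr).
\end{align*}
The last summand has absolute value at most $h(4h+12h^3)<s$. If $U$ is not closed, then $\ell_\pi(X_U)>4q-6h^3s-s>0$ by~\eqref{eq:q}. If $U$ is closed, then $\varphi(U)$ is a nonzero integer, so $\ell_\pi(X_U)$ has the sign of $\varphi(U)$. Hence, some split has negative loss for $\pi$ if and only if $H$ has a clique of size $\kappa$. Lemma~\ref{lem:cuts} completes the proof.
\end{proof}

\section{Perfectness in Min-Based ACFGs}

We turn to min-based EQ and AL preferences and use the notation of Definition~\ref{def:critical}. Let $i$ be a nonisolated player in a component $K$. Call a nonempty set $X\subseteq K\setminus\{i\}$ \emph{detachable for $i$} if, after splitting $K$ into $X$ and $K\setminus X$, every $f\in S_i$ has at least $\delta_i$ friends on her own side. The members of $L_i$ must then keep all their friends, and each of them is $i$ or a friend of $i$. So a detachable set contains neither a member of $L_i$ nor a friend of one.

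\begin{lemma}\label{lem:detach}
In a min-based EQ or AL ACFG, $\Gamma_G$ is optimal for a nonisolated player $i$ if and only if no set is detachable for~$i$.
\end{lemma}

\begin{proof}
We have $\agg_i(\Gamma_G)=q\delta_i-|K|+1$, where $K$ is the component of~$i$.

\emph{Only if:} Splitting off a detachable set gives each $f\in S_i$ a value of at least $q\delta_i-|K|+2$.

\emph{If:} Suppose that $i$ prefers $\Delta$ to $\Gamma_G$. As in Lemma~\ref{lem:cuts}, we may assume that $\Delta$ partitions $K$, and clearly $K\notin\Delta$. From $\agg_i(\Delta)\ge\agg_i(\Gamma_G)>q(\delta_i-1)$ we get $d_f(\Delta)\ge\delta_i$ for all $f\in S_i$. Hence, $K\setminus\Delta(i)$ is detachable.
\end{proof}

This criterion does not involve $n$, so making the components small relative to $n$ does not help as it did for sums.

\begin{theorem}\label{thm:min-hard}
For min-based EQ and AL ACFGs, perfectness verification and existence are \conp-complete. This holds under either of the following restrictions:
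\begin{enumerate}
\item[(a)] the network of friends is connected and has diameter two;
\item[(b)] every component has at most $n^{\varepsilon}$ players, for any fixed $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership in \conp\ was shown in the proof of Corollary~\ref{cor:conp}. Let $(H_0,\kappa)$ be an instance of \textsc{Clique} with $h\ge1$ vertices. Obtain $H$ from $H_0$ by first adding $h+3$ vertices that are adjacent to each other and to all of $H_0$, and then adding $2\kappa\ge4$ isolated vertices. Then $H$ has an odd number $t=2h+2\kappa+3\ge9$ of vertices. It has a clique of size $(t+3)/2=\kappa+h+3$ if and only if $H_0$ has a clique of size~$\kappa$.

The network $G$ has players $\zeta_1,\zeta_2,\zeta_3$ and three further sets $P_1,P_2,P_3$ of $t$ players each (see Figure~\ref{fig:min}):
\begin{itemize}
\item The three $\zeta$-players form a triangle, and $\zeta_j$ is a friend of everyone in~$P_j$.
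\item Any two players from different sets $P_j$ are friends.
\item $P_1$ induces the disjoint union of a clique $Q$ on five players and a perfect matching on the other $t-5$ players.
\item $P_2$ and $P_3$ each induce a copy of~$H$.
\end{itemize}
This network has diameter two. For~(b), add isolated players until $n\ge(3t+3)^{1/\varepsilon}$. They are alone in $\Gamma_G$ and play no further role.

\begin{figure}[t]
\centering
\begin{tikzpicture}[grp/.style={draw,rounded corners=3pt,minimum height=0.6cm}]
\node (z2) at (0,1.2) {$\zeta_2$};
\node (z1) at (3.8,1.2) {$\zeta_1$};
\node (z3) at (7.6,1.2) {$\zeta_3$};
\node[grp] (P2) at (0,0) {$P_2$: copy of $H$};
\node[grp] (P1) at (3.8,0) {$P_1$: $Q$ and a matching};
\node[grp] (P3) at (7.6,0) {$P_3$: copy of $H$};
\draw (z2)--(z1) (z1)--(z3) (z1)--(P1) (z2)--(P2) (z3)--(P3) (P2)--(P1) (P1)--(P3);
\draw (z2) to[bend left=14] (z3);
\draw (P2.south) to[bend right=12] (P3.south);
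\end{tikzpicture}
\caption{Network of friends for Theorem~\ref{thm:min-hard}. A line stands for all possible edges between its two ends.}\label{fig:min}
\end{figure}

Each $\zeta_j$ has $t+2$ friends, and each member of $P_1\cup P_2\cup P_3$ has at least $2t+1$. So $\delta_i=t+2$ for all nonisolated players $i$. The $\zeta$-players are critical, and therefore $G^*$ has the same components as $G$. By Theorem~\ref{thm:min-unique}, only $\Gamma_G$ can be perfect. By Lemma~\ref{lem:detach}, it remains to show that $H$ has a clique of size $(t+3)/2$ if and only if some player has a detachable set.

\smallskip
\emph{Only if:} Let $X$ be the union of the copies of such a clique in $P_2$ and $P_3$, and let $i\in Q$. Then $S_i\subseteq\{\zeta_1\}\cup Q\cup P_2\cup P_3$. We count the friends these players have on their own side. Player $\zeta_1$ keeps all $t+2$ friends. Since $X$ is a clique of size $t+3$, its members keep $t+2$ friends. Each member of $Q$ keeps $4+1+(t-3)=t+2$ friends. Each member of $P_2\setminus X$ keeps $P_1$, $\zeta_2$, and the nonempty set $P_3\setminus X$, so at least $t+2$ friends, and likewise for $P_3\setminus X$. Thus $X$ is detachable for~$i$.

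\smallskip
\emph{If:} Let $X$ be detachable for a player $i$. If $i=\zeta_j$, the other two $\zeta$-players lie in $L_i$, so $X\subseteq P_j$. If $i\in P_j$, then $\zeta_j\in L_i$, so $X$ lies in the union of the other two $P$-sets. In both situations $X\subseteq F_i$. Hence, each member of $X$ has at least $t+2$ friends in $X$, and $|X|\ge t+3$. This rules out $i=\zeta_j$.

\step{Case 1:}\emph{$i\in P_2\cup P_3$}, say $i\in P_2$. Then $X\subseteq P_1\cup P_3$. A player of $P_1\setminus Q$ has only $t+1$ friends in $P_1\cup P_3$, so $X\subseteq Q\cup P_3$. As $X$ omits at most two of these $t+5$ players, it contains a copy of an isolated vertex of $H$. That player has at most $5<t+2$ friends in $X$, a contradiction.

\step{Case 2:}\emph{$i\in P_1$.} Then $X\subseteq P_2\cup P_3$. Player $i$ has a friend $f\in P_1$, who has at most $4+1+2t-|X|$ friends outside $X$. This number must be at least $t+2$, so $|X|\le t+3$. It follows that $X$ is a clique of size exactly $t+3$. One of $X\cap P_2$ and $X\cap P_3$ is therefore a copy of a clique of $H$ with at least $(t+3)/2$ vertices.
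\end{proof}

\section{Conclusions and Open Problems}

Together with the SF results of Kerkmann \emph{et al.}~\cite{KCR}, our results settle the complexity of perfectness in all six models of ACFGs. The only coalition structure that could please everyone is always easy to find. Under equal or altruistic treatment, however, deciding whether it does please everyone is \conp-complete. In the sum-based EQ and AL models, the diameter-two condition is sufficient for components of up to about $\sqrt{8n}$ and $2\sqrt n$ players, respectively, and the problem is hard once the exponent exceeds~$1/2$.

Our networks contain large cliques, and it would be interesting to know on which sparse classes of networks perfectness becomes tractable. One may also ask whether our lower bounds extend to altruistic hedonic games~\cite{NRRRS,JAIR}. There, a player stops caring about a friend who leaves her coalition, so Lemmas~\ref{lem:cuts} and~\ref{lem:detach} do not apply.

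\end{document}
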